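\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal F}
\newcommand{\SL}{\textup{SL}}
\newcommand{\SO}{\textup{SO}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\product}{\operatorname{prod}}
\newcommand{\dist}[1]{\operatorname{d}_{#1}}
\newcommand{\distlog}[1]{\operatorname{d}_{#1}^{\textup{log}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{How many normals of $\SL(n)$ pass through a matrix?}
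\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The squared Frobenius distance from a generic real matrix $A$ to $\SL(n)$ is known
to have $n2^{n-1}$ complex stationary points. We ask how many of them can be real.
The largest possible number is $3\cdot 2^{n-1}-2$, and every even number from
$2^{n-1}$ up to this one occurs. The proof uses complex logarithmic coordinates,
in which a certain strip always contains exactly $2^n-1$ stationary points.
We also show that the excess over $2^{n-1}$ vanishes if $\det A\le 4$, and that it
is bounded by an almost linear function of $\det A$ that does not depend on $n$.
For large $n$ the number is typically close to one of its two extremes, with a
threshold where the smallest singular value of $A$ equals $2$. This yields the
asymptotic distribution of the number for Gaussian matrices.
\end{abstract}

\maketitle

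\section{Introduction}

Fix an integer $n\ge 2$, and write $\SL(n)$ for the group of real $n\times n$
matrices of determinant one. A matrix $A\in\R^{n\times n}$ is projected onto this
group by minimizing
\begin{equation*}
 \dist{A}:\SL(n)\to\R,
 \qquad
 \dist{A}(P)\coloneqq\tfrac12\norm{A-P}_F^2 .
\end{equation*}
Algorithms for this task search for stationary points of $\dist{A}$, i.e., for
matrices $P$ such that the normal line of $\SL(n)$ at $P$ passes through $A$.
Let $N(A)$ be the number of these points. Repeated singular values of $A$ can
produce continua of stationary points, and we therefore call $A$ \emph{generic}
if its singular values are pairwise distinct. Our question is how large $N(A)$
can be for generic $A$, and what its size depends on.

Baaijens and Draisma~\cite[Theorem~4.1]{BD} showed that the stationarity equations
have $n2^{n-1}$ complex solutions for general data. This is the Euclidean distance
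degree of $\SL(n)$ in the sense of~\cite{DHOST}. The real solutions were studied
by Drusvyatskiy, Lee, and Thomas~\cite[Examples~4.4 and~5.4]{DLT} for the set of
matrices with determinant $\pm1$. They found that for $n=2$ at most six of the
eight solutions are real, and for general $n$ they used the complex count as an
upper bound. Ken~\cite[Example~25]{Ken} recently transferred the result for $n=2$
to complex matrices. For $n=3$ the same equations describe an incompressible
neo-Hookean cube under dead loads, and Rivlin~\cite{Rivlin48,Rivlin74} found up to
seven states with positive stretches if the loads are equal. We know of no bound
for general $n$ that improves on $n2^{n-1}$.

Our starting point is the numerical study by Jaap and Sander~\cite{JS}. They reduce
the problem to the positive sheet of the hypersurface $p_1\cdots p_n=1$ in $\R^n$,
and they flatten that sheet by logarithmic coordinates. We let these coordinates
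take complex values. If the data are nonnegative, no stationary point can enter or
leave the strip in which all imaginary parts have modulus less than $\pi$.
The points in the strip can therefore be counted for the data $0$, where there are
$2^n-1$ of them. This leads to our main result (Theorem~\ref{thm:main}),
\begin{equation}
\label{eq:main}
 2^{n-1}\le N(A)\le 3\cdot 2^{n-1}-2
 \qquad\text{for all generic $A$.}
\end{equation}
Every even number in this range is attained on an open set of matrices
(Theorem~\ref{thm:values}). The largest real counts for $n=2,3,4,5$ are thus
$4,10,22,46$, against the complex counts $4,12,32,80$. The share of real solutions
is always below $3/n$.

We then ask where in the range~\eqref{eq:main} a given matrix lies. For this we
interpret the branches of the stationarity equations as the outcomes of $n$
independent coin tosses, such that stationary points are outcomes of probability
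$1/\det A$. We show that $N(A)=2^{n-1}$ whenever $\det A\le 4$, and that the
constant $4$ is optimal for each $n$ (Theorem~\ref{thm:four}). For any determinant
$D>1$ we prove the dimension-independent bound
\begin{equation*}
 N(A)-2^{n-1}< D\big(2+3\sqrt{\log_2 D}\big)
\end{equation*}
(Theorem~\ref{thm:determinant}). The factor $D$ is needed here. Whether the square
root is needed remains open.

The last chapter treats large $n$. If $\det A>0$ and $A$ is not too badly
conditioned, then $N(A)$ is close to the lower bound in~\eqref{eq:main} when the
smallest singular value is somewhat below $2$, and close to the upper bound when
it is somewhat above $2$. As a consequence we obtain the limit distribution of
$2^{1-n}N(A)$ for Gaussian matrices.

\begin{remark}[Counting sign patterns]
\label{rem:patterns}
Given the Lagrange multiplier, each coordinate of a stationary point solves a
quadratic equation. One may hope to obtain a bound of order $2^n$ by showing that
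each choice of roots gives at most one point. This is false. For
$A=1.92\,I\in\R^{3\times3}$, the matrix $\diag(x,x,1.92-x)$ is stationary whenever
$x^2(1.92-x)=1$. This equation has a solution in $(1,1.28)$ and another one in
$(1.28,1.92)$, and both belong to the same choice of roots. The
bound~\eqref{eq:main} says that such a surplus is always compensated by other
choices that give no point at all.
\end{remark}

\tableofcontents

\section{Reduction to the positive orthant}
\label{sec:reduction}

We first show that only one orthant of $\R^n$ contributes a variable number of
points. The passage to diagonal matrices is known~\cite{BD,DLT,JS}. We repeat it,
because the sign of $\det A$ matters for the count.

\subsection{Diagonal matrices}

A matrix $P\in\SL(n)$ is stationary if and only if
\begin{equation}
\label{eq:matrix_stationarity}
 A=P+\lambda P^{-T}
\end{equation}
for some $\lambda\in\R$. A generic matrix can be written as
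\begin{equation}
\label{eq:svd}
 A=U\diag(a)V^T,
 \qquad U,V\in\SO(n),
 \qquad a_1>\dots>a_{n-1}>\abs{a_n}.
\end{equation}
Then $\det A=\product(a)\coloneqq a_1\cdots a_n$, and $a_n$ has the sign of $\det A$.

\begin{lemma}
\label{lem:diagonal}
For generic $A$, the stationary points of $\dist{A}$ are the matrices
$U\diag(p)V^T$ such that $p\in\R^n$ satisfies
\begin{equation}
\label{eq:stationarity}
 p_i(a_i-p_i)=\lambda\quad(i=1,\dots,n),
 \qquad
 \product(p)=1
\end{equation}
for some $\lambda$.
\end{lemma}

\begin{proof}
The map $P\mapsto U^TPV$ is an isometry that preserves $\SL(n)$, so we may assume
$A=\diag(a)$. By~\eqref{eq:matrix_stationarity}, both $P^TA$ and $AP^T$ are
symmetric. This means $a_iP_{ij}=a_jP_{ji}$ and $a_jP_{ij}=a_iP_{ji}$, and hence
$(a_i^2-a_j^2)P_{ij}=0$. Therefore $P$ is diagonal. For diagonal $P\in\SL(n)$,
Equation~\eqref{eq:matrix_stationarity} is equivalent to~\eqref{eq:stationarity}.
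\end{proof}

\subsection{Orthants with a single stationary point}

For arbitrary $a\in\R^n$, let $\nu(a)$ be the number of solutions
of~\eqref{eq:stationarity} in $\R^n_{>0}$. These are the stationary points of the
squared distance to $a$ on the \emph{positive sheet}
$\{p\in\R^n_{>0}:\product(p)=1\}$. As the sheet is closed, it contains a point
closest to $a$, and therefore $\nu(a)\ge1$. The next lemma covers the convex case
of the projection problem, cf.~\cite[Chapter~3]{JS}.

\begin{lemma}
\label{lem:convex}
If $a\in\R^n_{>0}$ and $\product(a)>1$, then all positive solutions
of~\eqref{eq:stationarity} have $\lambda>0$. For all other $a\in\R^n$ we have
$\nu(a)=1$.
\end{lemma}

\begin{proof}
Let $p$ be a positive solution. If $\lambda>0$ then $a_i>p_i>0$ for all $i$, and
$\product(a)>1$. If $\lambda\le0$ then $a_i\le p_i$ for all $i$, which is impossible
if $a\in\R^n_{>0}$ and $\product(a)>1$. This proves the first assertion, and it
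shows that $\lambda\le0$ for all other $a$. In that case $p_i$ must be the larger
root $\frac{a_i}2+(\frac{a_i^2}4-\lambda)^{1/2}$. On $(-\infty,0]$ the product of
these roots decreases strictly and continuously from $\infty$ to
$\prod_i\max\{a_i,0\}\le1$. Hence it takes the value $1$ exactly once.
\end{proof}

\begin{lemma}
\label{lem:reduction}
Let $A$ be generic, with $a$ as in~\eqref{eq:svd}. Then
\begin{equation*}
 N(A)=2^{n-1}-1+\nu(a).
\end{equation*}
In particular, $N(A)=2^{n-1}$ if $\det A\le1$.
\end{lemma}

\begin{proof}
A real solution $p$ of~\eqref{eq:stationarity} has one of the $2^{n-1}$ sign vectors
$\sigma\in\{\pm1\}^n$ with $\product(\sigma)=1$. Multiplying $p$ and $a$
componentwise by $\sigma$ shows that $\nu(\sigma a)$ solutions have the sign
vector $\sigma$. Unless $\sigma=\one\coloneqq(1,\dots,1)^T$, at least two entries of
$\sigma$ are negative, and one of them has an index below $n$. Then $\sigma a$ has a
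negative entry, and $\nu(\sigma a)=1$ by Lemma~\ref{lem:convex}. The same lemma
gives the last assertion.
\end{proof}

\section{The largest number of stationary points}
\label{sec:maximum}

It remains to bound $\nu(a)$ for nonnegative $a$. We embed the positive solutions
into a set of complex solutions whose size does not depend on $a$, but which is
much smaller than the set of all complex solutions.

\subsection{Complex logarithmic coordinates}

In the coordinates $p_j=\exp\xi_j$ of~\cite[Chapter~4.1]{JS}, the positive sheet is
the hyperplane $\sum_j\xi_j=0$, and the squared distance is
\begin{equation*}
 \distlog{a}(\xi)\coloneqq\frac12\sum_{j=1}^n(\exp\xi_j-a_j)^2.
\end{equation*}
We regard this as a holomorphic function on the following domain.

\begin{definition}
The principal strip is
\begin{equation*}
 T\coloneqq\Big\{\xi\in\CC^n\;:\;\sum_{j=1}^n\xi_j=0,\quad
 \abs{\Im\xi_j}<\pi\text{ for all }j\Big\}.
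\end{equation*}
\end{definition}

The first $n-1$ coordinates identify $T$ with an open subset of $\CC^{n-1}$. Let
$G_a:T\to\CC^{n-1}$ be the complex gradient of $\distlog{a}$ in these coordinates.
Then $G_a(\xi)=0$ if and only if $p=\exp\xi$ solves~\eqref{eq:stationarity} with
some $\lambda\in\CC$. In particular, $G_a$ has exactly $\nu(a)$ real zeros.

For $a=0$ the zeros can be written down. We abbreviate $[n]\coloneqq\{1,\dots,n\}$,
and write $\one_S$ for the indicator vector of a set $S\subseteq[n]$.

\begin{lemma}
\label{lem:origin}
The zeros of $G_0$ in $T$ are the $2^n-1$ points
\begin{equation}
\label{eq:origin}
 \ii\pi\Big(\one_S-\frac{\abs S}{n}\one\Big),
 \qquad S\subsetneq[n].
\end{equation}
The derivative of $G_0$ is invertible at each of them.
\end{lemma}

\begin{proof}
For $a=0$, stationarity means that all numbers $\exp(2\xi_j)$ agree, i.e., that all
differences $\xi_j-\xi_k$ are integer multiples of $\ii\pi$. In $T$ such a
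difference can only be $0$ or $\pm\ii\pi$. Hence $\xi=\ii\pi\one_S+c\one$ for a
unique proper subset $S$, and $c$ is determined by $\sum_j\xi_j=0$. Conversely, all
points~\eqref{eq:origin} lie in $T$ and are stationary.

The Hesse form of $\distlog{0}$ at such a point is
$v\mapsto2\exp(2\xi_1)\sum_jv_j^2$, restricted to $\sum_jv_j=0$. This is a nonzero
multiple of the complexification of a positive definite form, and hence it is
nondegenerate.
\end{proof}

The next lemma is the central step. It shows that the zeros stay away from the
boundary of the strip as long as the data are real and nonnegative.

\begin{lemma}
\label{lem:compact}
For each $R>0$, the set
$\{(a,\xi)\in[0,R]^n\times T: G_a(\xi)=0\}$ is compact.
\end{lemma}

\begin{proof}
We first show that the set is bounded. Since $\product(p)=1$, there is an index $j$
with $\abs{p_j}\le1$, and~\eqref{eq:stationarity} gives $\abs\lambda\le R+1$. For
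any $k$ we then have $\abs{p_k}(\abs{p_k}-R)\le R+1$, and thus $\abs{p_k}\le R+1$.
Using $\product(p)=1$ again we get $\abs{p_k}\ge(R+1)^{1-n}$. Hence $\Re\xi$ is
bounded, and $\Im\xi$ is bounded by the definition of $T$.

Now let $(a^m,\xi^m)$ be a sequence in the set, with limit $(a,\xi)$. The associated
$p^m$ and $\lambda^m$ converge to a solution $p=\exp\xi$, $\lambda$
of~\eqref{eq:stationarity}. We have to show that
\begin{equation*}
 J\coloneqq\{j:\abs{\Im\xi_j}=\pi\}
\end{equation*}
is empty. Suppose that it is not. For $j\in J$ the number $p_j$ is real and negative.
As $a_j\ge0$, the multiplier $\lambda=p_j(a_j-p_j)$ is real and negative as well.
Every $p_k$ is then a root of the real polynomial $x^2-a_kx+\lambda$, whose
discriminant is positive. Therefore all $p_k$ are real, and $\Im\xi_k=0$ for
$k\notin J$.

Next we show that the numbers $\Im\xi_j$, $j\in J$, all have the same sign. Taking
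imaginary parts in~\eqref{eq:stationarity} yields
\begin{equation*}
 \Im\lambda^m=\big(a_j^m-2\Re p_j^m\big)\Im p_j^m .
\end{equation*}
Let $j\in J$ and let $m$ be large. The first factor on the right is positive,
because it tends to $a_j-2p_j>0$. Moreover $0<\abs{\Im\xi_j^m}<\pi$, so the second
factor is nonzero and has the sign of $\Im\xi_j^m$, which is the sign of $\Im\xi_j$.
Thus $\Im\xi_j$ has the sign of $\Im\lambda^m$ for every $j\in J$.

It follows that $\sum_k\Im\xi_k=\pm\pi\abs J\neq0$. This contradicts
$\sum_k\xi_k=0$.
\end{proof}

\subsection{Counting the points in the strip}

We use two standard facts about a holomorphic map $G$ from an open subset of
$\CC^d$ to $\CC^d$. If its zero set is compact, then it is
finite~\cite[Theorem~14.3.1]{Rudin}. The local Brouwer degree of $G$ at an isolated
zero, called the multiplicity, is a positive integer, and it equals $1$ if and only
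if the derivative is invertible there~\cite[Appendix~B]{MilnorSingular}.

\begin{theorem}
\label{thm:strip}
For every $a\in\R^n_{\ge0}$, the function $\distlog{a}$ has exactly $2^n-1$
stationary points in $T$, counted with multiplicity. Consequently,
$\nu(a)\le2^n-1$ for every $a\in\R^n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact} there is a bounded open set $\Omega$ with
$\overline\Omega\subset T$ that contains all zeros of all maps $G_{ta}$,
$t\in[0,1]$, and each of these maps has finitely many zeros. The Brouwer degree
$\deg(G_{ta},\Omega,0)$ is the sum of their multiplicities. By homotopy invariance
it does not depend on $t$, and for $t=0$ it equals $2^n-1$ by
Lemma~\ref{lem:origin}. This proves the first assertion, and the second one for
$a\in\R^n_{\ge0}$. For all other $a$ we have $\nu(a)=1$.
\end{proof}

\begin{theorem}
\label{thm:main}
Every generic $A\in\R^{n\times n}$ satisfies
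\begin{equation*}
 2^{n-1}\le N(A)\le3\cdot2^{n-1}-2 .
\end{equation*}
If $t>2$, then all generic matrices close enough to $tI$ attain the upper bound.
\end{theorem}

\begin{proof}
The bounds follow from Lemma~\ref{lem:reduction} and $1\le\nu(a)\le2^n-1$.

Let $a=t\one$ with $t>2$, and let $S\subseteq[n]$ be nonempty. The function
$x\mapsto x^{\abs S}(t-x)^{n-\abs S}$ vanishes at $0$ and exceeds $1$ at $\frac t2$.
It therefore equals $1$ at some $x\in(0,\frac t2)$. The vector with $p_i=x$ for
$i\in S$ and $p_i=t-x$ otherwise is a positive solution of~\eqref{eq:stationarity}.
Different sets give different solutions, because $S=\{i:p_i<\frac t2\}$. We have
found $2^n-1$ real zeros of $G_a$, and by Theorem~\ref{thm:strip} they all have
multiplicity one. By the implicit function theorem they persist as real zeros
under small real perturbations of $a$.
\end{proof}

\begin{remark}[Related sets]
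The matrices of determinant $-1$ are the image of $\SL(n)$ under multiplication by
a reflection $Q$. One of $A$ and $QA$ has a nonpositive determinant, and contributes
exactly $2^{n-1}$ points. The largest number of stationary points on
$\{\det P=\pm1\}$ is therefore $2^{n+1}-2$. This is the quantity
$C^\#(SL_n^\pm)$ of~\cite{DLT}, and for $n=2$ we recover their value $6$. For $n=3$,
Theorem~\ref{thm:strip} says that Rivlin's cube has at most seven states with
positive stretches, whatever the three loads are.
\end{remark}

\section{Branches of the stationarity equations}
\label{sec:branches}

Theorem~\ref{thm:strip} does not tell which points in the strip are real. To get
more information we now solve the quadratic equations in~\eqref{eq:stationarity}.
By Lemma~\ref{lem:reduction} only the case $\det A>1$ is of interest. All statements
about branches therefore assume
\begin{equation*}
 a_1\ge\dots\ge a_n>0,
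 \qquad
 D\coloneqq\product(a)>1 .
\end{equation*}

\subsection{Branches as outcomes of coin tosses}

By Lemma~\ref{lem:convex}, the multiplier of a positive solution lies in
$(0,\lambda_*]$, where $\lambda_*\coloneqq a_n^2/4$. For such $\lambda$ the roots
of $x(a_i-x)=\lambda$ are $a_iq_i$ and $a_i(1-q_i)$, with
\begin{equation*}
 q_i=q_i(\lambda)\coloneqq\frac12\Big(1-\sqrt{1-4\lambda/a_i^2}\Big).
\end{equation*}
These numbers increase with $\lambda$, and $0<q_1\le\dots\le q_n\le\frac12$.

\begin{definition}[Branches]
The branch of a set $S\subseteq[n]$ is the curve, parametrized by
$\lambda\in(0,\lambda_*]$, with $p_i=a_iq_i$ for $i\in S$ and $p_i=a_i(1-q_i)$ for
$i\notin S$. Its weight is
\begin{equation*}
 \mu_\lambda(S)\coloneqq\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).
\end{equation*}
Its signs are $\varepsilon_i\coloneqq-1$ for $i\in S$ and $\varepsilon_i\coloneqq1$
for $i\notin S$.
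\end{definition}

Note that $\mu_\lambda$ is a probability measure: it describes a random set that
contains each $i$ independently with probability $q_i$. The positive solutions
of~\eqref{eq:stationarity} are the points on the branches at which
\begin{equation}
\label{eq:branch}
 \mu_\lambda(S)=\frac1D .
\end{equation}
Different pairs $(S,\lambda)$ with $\lambda<\lambda_*$ give different points. For
$S\neq\emptyset$ the weight tends to $0$ as $\lambda\to0$, and so the intermediate
value theorem yields
\begin{equation}
\label{eq:lower}
 \nu(a)\ge\#\big\{S\neq\emptyset\;:\;\mu_{\lambda_*}(S)>1/D\big\}.
\end{equation}

For $S\subseteq[n-1]$, the branches of $S$ and $S\cup\{n\}$ meet at $\lambda_*$.
We parametrize their union by $s\coloneqq p_n/a_n\in(0,1)$. Then
\begin{equation}
\label{eq:q_of_s}
 q_i(1-q_i)=c_i\,s(1-s),
 \qquad c_i\coloneqq a_n^2/a_i^2,
\end{equation}
and the weight along the union is
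\begin{equation*}
 f_S(s)\coloneqq s\prod_{i\in S}q_i\prod_{i\in[n-1]\setminus S}(1-q_i).
\end{equation*}
For $S=\emptyset$ this union is part of the solution path of~\cite[Chapter~3.4]{JS}.
If $a_{n-1}>a_n$, then $\nu(a)$ is the number of pairs $(S,s)$ with $f_S(s)=1/D$.

\subsection{The numbers that occur}

If the singular values are far apart, the functions $f_S$ have a simple shape. This
allows us to prescribe the number of stationary points.

\begin{theorem}
\label{thm:values}
An integer is the value of $N$ on some nonempty open set of matrices if and only if
it is even and lies between $2^{n-1}$ and $3\cdot2^{n-1}-2$.
\end{theorem}

\begin{proof}
For almost every $a$, the squared distance has only nondegenerate stationary points
on the positive sheet~\cite[Theorem~6.6]{MilnorMorse}. The nonreal zeros of $G_a$
come in conjugate pairs of equal multiplicity. By Theorem~\ref{thm:strip} and
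Lemma~\ref{lem:convex}, $\nu(a)$ is therefore odd for almost every $a$. Together with
Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main}, this shows that the condition
is necessary.

For the converse, set $c_i\coloneqq\eta^{2^{n-1-i}}$ for $i<n$, with a small
$\eta>0$. This fixes $a_1>\dots>a_n$ up to a common factor. Let $S\subseteq[n-1]$,
$k\coloneqq\abs S$, and $c_S\coloneqq\prod_{i\in S}c_i$. By~\eqref{eq:q_of_s},
\begin{equation*}
 \log f_S(s)=\log c_S+(k+1)\log s+k\log(1-s)+\sum_{i<n}\varepsilon_i\log(1-q_i).
\end{equation*}
The last sum tends to $0$ in $C^2([0,1])$ as $\eta\to0$. For small $\eta$, the
function $f_\emptyset$ therefore increases strictly from $0$ to $1$. Every other
$f_S$ is strictly log-concave and vanishes at both ends of the interval. Its
maximum is $M_S=(\gamma_k+o(1))c_S$, where $\gamma_k>0$ is the maximum of
$s^{k+1}(1-s)^k$. The numbers $c_S$, $S\ne\emptyset$, are pairwise different positive
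powers of $\eta$. For small $\eta$, the $2^{n-1}-1$ maxima $M_S$ are hence pairwise
different and less than $1$.

Given $m\in\{0,\dots,2^{n-1}-1\}$, we can now scale $a$ such that $D>1$, exactly $m$
of the maxima exceed $1/D$, and the others are less than $1/D$. Then $\nu(a)=1+2m$,
and $N(\diag(a))=2^{n-1}+2m$. All properties used here survive small perturbations
of $a$, so $N$ is constant near $\diag(a)$.
\end{proof}

\subsection{The number of solutions on a branch}

As seen in Remark~\ref{rem:patterns}, a branch can carry several stationary points.
We bound their number using the walk formed by the signs of the branch. Put
\begin{equation*}
 W_j\coloneqq\varepsilon_n+\varepsilon_{n-1}+\dots+\varepsilon_{n-j+1},
 \qquad
 Z(S)\coloneqq\#\{j\in[n]:W_j=0\}.
\end{equation*}
The proof of the following lemma uses Laguerre's method for extending Descartes'
rule of signs~\cite[Part~V, Chapter~1]{PS}.

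\begin{lemma}
\label{lem:descartes}
For each $S\subseteq[n]$, Equation~\eqref{eq:branch} has at most $Z(S)+2$ solutions
$\lambda\in(0,\lambda_*]$.
\end{lemma}

\begin{proof}
Let $x\coloneqq1/\lambda$ and $b_i\coloneqq4/a_i^2$, such that
$0<b_1\le\dots\le b_n<x$ for $\lambda<\lambda_*$. From
$\lambda q_i'(1-2q_i)=q_i(1-q_i)$ and $1-2q_i=\sqrt{(x-b_i)/x}$ we get
\begin{align*}
 2\lambda\frac{d}{d\lambda}\log\mu_\lambda(S)
 =\sum_{i=1}^n\Big(1-\frac{\varepsilon_i}{1-2q_i}\Big)
 &=\sqrt x\,\Big(\frac n{\sqrt x}-\sum_{i=1}^n\frac{\varepsilon_i}{\sqrt{x-b_i}}\Big)\\
 &=\frac{\sqrt x}2\int_{-\infty}^{b_n}\frac{w(b)}{(x-b)^{3/2}}\,db .
\end{align*}
Here $w(b)\coloneqq-\sum_{i:\,b_i>b}\varepsilon_i$ for $b\ge0$, and
$w(b)\coloneqq n-W_n$ for $b<0$. As $b$ decreases from $b_n$, the step function $w$
runs through a subsequence of $-W_1,\dots,-W_n,n-W_n$ that includes the last two
terms. Hence $w\neq0$. As the walk $(W_j)$ cannot change its sign without visiting
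$0$, the function $w$ has at most $Z(S)+1$ sign changes.

We claim that an absolutely convergent integral
\begin{equation*}
 H(x)=\int_{-\infty}^{b_n}(x-b)^{-\alpha}v(b)\,db,
 \qquad\alpha>0,
\end{equation*}
has at most $r$ zeros in $(b_n,\infty)$ if $v\neq0$ is piecewise polynomial with
$r$ sign changes. This is clear for $r=0$. If $r>0$, let $\beta<b_n$ separate two
consecutive intervals on which $v$ has opposite signs. Then
\begin{equation*}
 \frac d{dx}\big[(x-\beta)^\alpha H(x)\big]
 =\alpha(x-\beta)^{\alpha-1}\int_{-\infty}^{b_n}(x-b)^{-\alpha-1}(\beta-b)v(b)\,db .
\end{equation*}
The new integral converges absolutely, and $(\beta-b)v(b)$ has $r-1$ sign changes.
The claim follows by induction and Rolle's theorem.

The derivative of $\log\mu_\lambda(S)$ thus has at most $Z(S)+1$ zeros in
$(0,\lambda_*)$. One more application of Rolle's theorem proves the lemma.
\end{proof}

Stationary points can only lie on the branches in the family
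\begin{equation}
\label{eq:family}
 \F\coloneqq\big\{S\subseteq[n]\;:\;\mu_\lambda(S)\ge1/D
 \text{ for some }\lambda\in(0,\lambda_*]\big\}.
\end{equation}
It is nonempty, because $\nu(a)\ge1$. Since $q_i\le1-q_i$, removing an element from
$S$ does not decrease $\mu_\lambda(S)$. Hence $\F$ is a \emph{down-set}: it contains
all subsets of its members. For such a family, the walks rarely return to $0$.

\begin{lemma}
\label{lem:family}
We have $\nu(a)\le\abs\F\big(2+3\sqrt{\log_2\abs\F}\big)$.
\end{lemma}

\begin{proof}
The equation $W_j=0$ means that $j=2k$ is even, and that $S$ contains exactly $k$
of the last $2k$ indices. For $S\in\F$ this requires $k\le L\coloneqq\log_2\abs\F$,
because $\F$ contains all $2^{\abs S}$ subsets of $S$.

Fix $k$, and group the members of $\F$ by their intersection with $[n-2k]$. Each
group can be identified with a down-set of subsets of the last $2k$ indices. Suppose
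that it contains the fraction $\delta$ of the subsets with $k$ elements. By double
counting of inclusions, it then contains at least the fraction $\delta$ of the
subsets with $l$ elements, for each $l\le k$. It therefore has at least
$\frac12\delta4^k$ members. In each group, and hence in $\F$, the share of sets with
$W_{2k}=0$ is consequently at most $2\binom{2k}k4^{-k}\le2/\sqrt{\pi k}$. We obtain
\begin{equation*}
 \sum_{S\in\F}Z(S)
 \le\abs\F\sum_{1\le k\le L}\frac2{\sqrt{\pi k}}
 \le\frac4{\sqrt\pi}\abs\F\sqrt L
 \le3\abs\F\sqrt L .
\end{equation*}
Now sum the bound of Lemma~\ref{lem:descartes} over $\F$.
\end{proof}

\section{Bounds in terms of the determinant}
\label{sec:determinant}

In the finite element application that motivates~\cite{JS}, the matrices to be
projected are interpolated from elements of $\SL(n)$, and one expects their
determinants to be moderate. We show that this alone limits the number of
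stationary points on the positive sheet, for any dimension and any condition number.

\subsection{A bound for all determinants}

For fixed $\lambda$, at most $D$ sets can have probability $1/D$ or more. The same
bound holds if each set may choose its own $\lambda$. The proof is modeled on the
first-passage argument for the maximal inequality of Ville and Doob.

\begin{lemma}
\label{lem:maximal}
The family~\eqref{eq:family} has at most $D$ members.
\end{lemma}

\begin{proof}
Choose $\lambda_1>\dots>\lambda_m$ such that each $S\in\F$ satisfies
$\mu_{\lambda_l}(S)\ge1/D$ for some $l$. Let $\F_j$ consist of the sets for which
this holds with some $l\le j$. These families are down-sets, and
$\F_1\subseteq\dots\subseteq\F_m=\F$.

If $u_1,\dots,u_n$ are independent and uniformly distributed in $[0,1]$, then the
random set $\{i:u_i\le q_i(\lambda)\}$ has the law $\mu_\lambda$, and it shrinks when
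$\lambda$ decreases. Lowering $\lambda$ can therefore only increase the probability
of a down-set. For $j\ge2$ this gives
\begin{equation*}
 \mu_{\lambda_j}(\F_j)
 =\mu_{\lambda_j}(\F_{j-1})+\mu_{\lambda_j}(\F_j\setminus\F_{j-1})
 \ge\mu_{\lambda_{j-1}}(\F_{j-1})+\frac{\abs{\F_j\setminus\F_{j-1}}}D .
\end{equation*}
As $\mu_{\lambda_1}(\F_1)\ge\abs{\F_1}/D$, induction yields
$1\ge\mu_{\lambda_m}(\F)\ge\abs\F/D$.
\end{proof}

\begin{theorem}
\label{thm:determinant}
Every generic $A\in\R^{n\times n}$ with $D=\det A>1$ satisfies
\begin{equation*}
 N(A)-2^{n-1}<D\big(2+3\sqrt{\log_2D}\big).
\end{equation*}
For each $D>4$ there are a dimension $n$ and a generic matrix of determinant $D$
for which the left-hand side is at least $\frac D2-2$.
\end{theorem}

\begin{proof}
The upper bound combines Lemmas~\ref{lem:reduction}, \ref{lem:family},
and~\ref{lem:maximal}. Given $D>4$, choose $n\ge2$ with $2^n<D\le2^{n+1}$. By
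Theorem~\ref{thm:main}, generic matrices of determinant $D$ close to $D^{1/n}I$ have
$N(A)-2^{n-1}=2^n-2\ge\frac D2-2$.
\end{proof}

\subsection{Determinants up to four}

Convexity gives $\nu(a)=1$ for $\product(a)\le1$. The same conclusion holds on a
larger range, which is the same for all $n$.

\begin{theorem}
\label{thm:four}
If $\product(a)\le4$ then $\nu(a)=1$. Hence $N(A)=2^{n-1}$ for all generic $A$ with
$\det A\le4$. For each $n\ge2$ and each $D>4$ there is a generic matrix of
determinant $D$ with $N(A)\ge2^{n-1}+2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:convex} and symmetry we may assume $a_1\ge\dots\ge a_n>0$ and
$1<D\le4$. A positive solution $p$ lies on the branch of
$S\coloneqq\{i:p_i<a_i/2\}$. If $S$ contained an index $j<n$, then $q_j<\frac12$, and
\begin{equation*}
 \frac1D=\mu_\lambda(S)\le q_j(1-q_n)\le q_j(1-q_j)<\frac14,
\end{equation*}
which is false. Hence $S\subseteq\{n\}$, and it is enough to show that
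$f\coloneqq f_\emptyset$ takes each value in $[\frac14,1)$ at most once.

On $[\frac12,1)$ the function $f$ increases strictly, because all $q_i$ decrease
with $s$ there. For $s<\frac12$ we have $q_i\le s$, and therefore
$\frac{1-2s}{1-s}\le\frac{1-2q_i}{1-q_i}$. Differentiating~\eqref{eq:q_of_s} we find
\begin{align*}
 \frac{sf'(s)}{f(s)}
 &=1-\sum_{i<n}\frac{q_i}{1-2q_i}\cdot\frac{1-2s}{1-s}
 \ge1-\sum_{i<n}\frac{q_i}{1-q_i}\\
 &\ge2-\prod_{i<n}\Big(1+\frac{q_i}{1-q_i}\Big)
 =2-\frac s{f(s)} .
\end{align*}
This is positive if $f(s)\ge\frac14$. Once $f$ has reached the value $\frac14$, it
therefore increases strictly on the rest of $(0,1)$. This proves $\nu(a)=1$.

Now let $D>4$. Choose $a$ with $\product(a)=D$ and $a_{n-1}=a_n$, and with the other
ratios $a_i/a_n$ so large that $\prod_{i\le n-2}(1-q_i(\lambda_*))>4/D$. Since
$q_{n-1}(\lambda_*)=q_n(\lambda_*)=\frac12$, the three nonempty subsets of
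$\{n-1,n\}$ satisfy $\mu_{\lambda_*}(S)>1/D$. This remains true after a small
perturbation that keeps $D$ and makes the entries of $a$ strictly decreasing. Then
$\nu(a)\ge3$ by~\eqref{eq:lower}.
\end{proof}

For $a\in\R^n_{\ge0}$ the positive sheet contains a global
minimizer~\cite[Chapter~3.2]{JS}. If $0\le\det A\le4$, any algorithm that converges
to a stationary point on this sheet has therefore computed a closest matrix.

\section{Large matrices}
\label{sec:large}

For $n=2$ and $a_1=a_2$, additional stationary points appear exactly when the common
value exceeds $2$, see~\cite[Chapter~3.4]{JS}. In this final chapter we show that the
value $2$ is also a threshold in high dimensions, where it separates the two extremes
of~\eqref{eq:main}.

\subsection{A threshold for the smallest singular value}

We use Hoeffding's inequality in its maximal form~\cite{Hoeffding}. If
$\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs,
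$\abs{\theta_i}\le\Theta$, and $\tau>0$, then
\begin{equation}
\label{eq:hoeffding}
 \Pr\Big[\max_{j\le n}\sum_{i=1}^j\varepsilon_i\theta_i\ge n\tau\Theta\Big]
 \le\exp\Big(-\frac{n\tau^2}2\Big).
\end{equation}

\begin{theorem}
\label{thm:threshold}
Let $A$ be generic with $\det A>0$, smallest singular value $a_n$, and condition
number $\kappa\coloneqq a_1/a_n$. Put
\begin{equation*}
 \rho\coloneqq\min\Big\{1,\frac{\abs{\log(a_n/2)}}{\log(2\kappa)}\Big\}.
\end{equation*}
\begin{enumerate}
 \item If $a_n>2$, then $N(A)\ge3\cdot2^{n-1}-2-2^n\exp(-n\rho^2/2)$.
 \item If $a_n<2$, then $N(A)\le2^{n-1}+(2+3\sqrt n)\,2^n\exp(-n\rho^2/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\det A\le1$, then $a_n<2$ and $N(A)=2^{n-1}$. We may therefore assume
$D=\det A>1$. The two roots of $x(a_i-x)=\lambda$ have the product $\lambda$, so they
can be written as $\sqrt\lambda\exp(\pm\theta_i)$ with
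$\theta_1\ge\dots\ge\theta_n\ge0$. Define $y\ge0$ by
$\sqrt\lambda=\frac{a_n}2\exp(-y)$. Since $\sqrt\lambda\exp\theta_1\le a_1$, we have
\begin{equation}
\label{eq:angles}
 \theta_1\le\log(2\kappa)+y,
 \qquad
 \log\big(D\mu_\lambda(S)\big)
 =n\Big(\log\frac{a_n}2-y\Big)+\sum_{i=1}^n\varepsilon_i\theta_i .
\end{equation}
Abbreviate $\delta\coloneqq\abs{\log(a_n/2)}$.

(1) Take $\lambda=\lambda_*$, i.e., $y=0$. Then $\mu_{\lambda_*}(S)\le1/D$ implies
$-\sum_i\varepsilon_i\theta_i\ge n\delta\ge n\rho\log(2\kappa)$.
By~\eqref{eq:hoeffding} this happens for at most $2^n\exp(-n\rho^2/2)$ sets $S$.
The assertion follows from~\eqref{eq:lower} and Lemma~\ref{lem:reduction}.

(2) Let $S\in\F$, choose $\lambda$ with $\mu_\lambda(S)\ge1/D$, and put
$M\coloneqq\max_j(\varepsilon_1+\dots+\varepsilon_j)$. With
$\theta_{n+1}\coloneqq0$, Equation~\eqref{eq:angles} and summation by parts give
\begin{equation*}
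 n(\delta+y)
 \le\sum_{i=1}^n\varepsilon_i\theta_i
 =\sum_{j=1}^n(\theta_j-\theta_{j+1})(\varepsilon_1+\dots+\varepsilon_j)
 \le\theta_1M .
\end{equation*}
Hence $M>0$, and
\begin{equation*}
 M\ge n\,\frac{\delta+y}{\log(2\kappa)+y}\ge n\rho .
\end{equation*}
The condition $M\ge n\rho$ does not involve $\lambda$, and~\eqref{eq:hoeffding}
yields $\abs\F\le2^n\exp(-n\rho^2/2)$. Now apply Lemmas~\ref{lem:family}
and~\ref{lem:reduction}, using $\log_2\abs\F\le n$.
\end{proof}

\subsection{Gaussian matrices}

Let $\Gamma_n\in\R^{n\times n}$ have independent standard normal entries. By a
theorem of Edelman~\cite{Edelman}, its scaled smallest singular value
$X_n\coloneqq\sqrt n\,\sigma_{\min}(\Gamma_n)$ satisfies
\begin{equation}
\label{eq:edelman}
 \lim_{n\to\infty}\Pr[X_n>x]=\exp\Big(-x-\frac{x^2}2\Big)
 \qquad\text{for all $x\ge0$.}
\end{equation}
The threshold of Theorem~\ref{thm:threshold} is therefore crossed when the entries
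have a standard deviation of order $\sqrt n$. The expected value of $N$ is known as
the average Euclidean distance degree~\cite{DHOST}. The following theorem gives its
asymptotics at all scales. In particular, the choice $s_n=n^{-1/2}$ shows that it is
$(1+o(1))2^{n-1}$ for standard Gaussian matrices.

\begin{theorem}
Let $A_n\coloneqq s_n\sqrt n\,\Gamma_n$, where $s_n>0$ converges to $s\in[0,\infty]$.
Put $r\coloneqq\exp(-\frac2s-\frac2{s^2})$, with $r=0$ for $s=0$ and $r=1$ for
$s=\infty$. Then $2^{1-n}N(A_n)$ converges in distribution to a random variable that
equals $3$ with probability $r/2$, and $1$ otherwise. Moreover,
\begin{equation*}
 \lim_{n\to\infty}\frac{\mathbb E\,N(A_n)}{2^{n-1}}=1+r .
\end{equation*}
\end{theorem}

\begin{proof}
The matrix $A_n$ is generic almost surely, and its smallest singular value is
$s_nX_n$. The limit law in~\eqref{eq:edelman} is continuous and concentrated on
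$(0,\infty)$. Therefore $\Pr[s_nX_n>2]\to r$, and the events
\begin{equation*}
 \abs{\log(s_nX_n/2)}\ge n^{-1/4},
 \qquad
 X_n\ge n^{-1/4},
 \qquad
 \norm{\Gamma_n}_F\le n^{5/4}
\end{equation*}
have probabilities that tend to $1$. For the last one this follows from
$\mathbb E\norm{\Gamma_n}_F^2=n^2$ and Markov's inequality.

Suppose that all three events occur. Then
$\kappa\le\sqrt n\norm{\Gamma_n}_F/X_n\le n^2$, and hence
$n\rho^2\ge\sqrt n/\log^2(2n^2)$. By Theorems~\ref{thm:main}
and~\ref{thm:threshold} and Lemma~\ref{lem:reduction}, we then have
$2^{1-n}N(A_n)=3+o(1)$ if $\det A_n>0$ and $s_nX_n>2$, and $2^{1-n}N(A_n)=1+o(1)$
otherwise, with error bounds that depend only on $n$.

Changing the sign of one row preserves both the law of $\Gamma_n$ and its singular
values. The probability that $\det A_n>0$ and $s_nX_n>2$ is thus
$\frac12\Pr[s_nX_n>2]$, which tends to $r/2$. This proves convergence in
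distribution. The expected values converge as well, because
$1\le2^{1-n}N(A_n)\le3$ almost surely by Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD}
J.~A. Baaijens and J.~Draisma.
Euclidean distance degrees of real algebraic groups.
\emph{Linear Algebra Appl.} 467 (2015), 174--187. arXiv:1405.0422.

\bibitem{DHOST}
J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels, and R.~R. Thomas.
The Euclidean distance degree of an algebraic variety.
\emph{Found. Comput. Math.} 16 (2016), 99--149.

\bibitem{DLT}
D.~Drusvyatskiy, H.-L. Lee, and R.~R. Thomas.
Counting real critical points of the distance to orthogonally invariant matrix sets.
\emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1360--1380. arXiv:1502.02074.

\bibitem{Edelman}
A.~Edelman.
Eigenvalues and condition numbers of random matrices.
\emph{SIAM J. Matrix Anal. Appl.} 9 (1988), 543--560.

\bibitem{Hoeffding}
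W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JS}
P.~Jaap and O.~Sander.
How to project onto $\SL(n)$.
arXiv:2501.19310, 2025.

\bibitem{Ken}
N.~Ken.
Hermitian distance degree of unitary-invariant matrix varieties.
arXiv:2602.10737, 2026.

\bibitem{MilnorMorse}
J.~Milnor.
\emph{Morse Theory}.
Princeton University Press, 1963.

\bibitem{MilnorSingular}
J.~Milnor.
\emph{Singular Points of Complex Hypersurfaces}.
Princeton University Press, 1968.

\bibitem{PS}
G.~P\'olya and G.~Szeg\H{o}.
\emph{Problems and Theorems in Analysis II}.
Springer, 1976.

\bibitem{Rivlin48}
R.~S. Rivlin.
Large elastic deformations of isotropic materials. II. Some uniqueness theorems for
pure, homogeneous deformation.
\emph{Philos. Trans. Roy. Soc. London Ser. A} 240 (1948), 491--508.

\bibitem{Rivlin74}
R.~S. Rivlin.
Stability of pure homogeneous deformations of an elastic cube under dead loading.
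\emph{Quart. Appl. Math.} 32 (1974), 265--271.

\bibitem{Rudin}
W.~Rudin.
\emph{Function Theory in the Unit Ball of $\CC^n$}.
Springer, 1980.

\end{thebibliography}

\end{document}
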